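\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem*{assumptionL}{Assumption $\Lambda$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\setlist[enumerate]{label=(\roman*),itemsep=0pt}

\title{\Large\textbf{A Converse to Quantile Balancing:\\ The Limits of Sensitivity Analysis in Finite Populations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile balancing gives sharp bounds under the marginal sensitivity model when the outcome's conditional quantiles can be estimated. This paper proves a converse. Fix a covariate distribution and a nominal propensity score satisfying overlap, and take \emph{any} confidence bound for the sample average treatment effect that is valid in every finite population of $n$ independently assigned units. For each fixed tolerance and large $n$, there is a single list of $e^{O(n)}$ candidate quantile functions whose best quantile balancing bound the procedure cannot beat by more than that tolerance, except with probability close to its own error rate. This holds under every i.i.d.\ law with bounded outcomes of bounded conditional density, and no constant depends on the covariate dimension. It follows that quantile balancing matches the procedure using a constant factor more data. It also follows that the sample size needed for sharp sensitivity analysis in any such outcome model is the metric entropy of its quantile functions, up to tolerance-dependent factors. Both conclusions fail for procedures that are valid only in the superpopulation sense. The results extend to design-based partial identification problems with independent units and finitely many unit types.
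\end{abstract}

\noindent{\it Keywords:} unobserved confounding, partial identification, design-based inference, metric entropy

\section{Introduction}

An observational study is harder to explain away when its covariates predict the outcome well. If most of the variation in wages is accounted for by measured characteristics, little is left for an unmeasured confounder to act on. Dorn and Guo \cite{dg} (hereafter DG) made this precise for the marginal sensitivity model of \cite{tan06}. They showed that the bounds of Zhao, Small, and Bhattacharya \cite{zsb} overlook constraints imposed by the observed data, and that balancing one conditional quantile in each treatment arm recovers all of the lost information.

The resulting bounds are sharp if the quantiles are estimated consistently, and may be too wide otherwise. With many covariates, consistent estimation is often out of reach, and the partially identified set stops being a useful benchmark. An analyst who obtains a wide interval cannot tell whether a better method would have narrowed it. After all, the bound is one number and the quantile is an entire function. This paper addresses two questions:
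\begin{enumerate}[label=(\arabic*)]
\item \emph{Completeness.} Can a valid sensitivity analysis extract information from the data that quantile balancing cannot?
\item \emph{Sample size.} Given a model for the outcomes, how much data does it take to approach the sharp bound while remaining valid if that model is wrong?
\end{enumerate}
We study them in the finite population model, where potential outcomes are fixed and only treatment is random. DG left data-compatibility in this model as a topic for future work. Throughout, the nominal propensity score is given and satisfies overlap. Procedures are compared on i.i.d.\ data with a fixed covariate law and bounded outcomes of bounded conditional density, which includes outcomes with finitely many values.

Our first main contribution answers question (1). Every valid procedure on $n$ units, however it is defined, is limited by a list of $e^{O(n)}$ candidate quantile functions (Theorem \ref{thm:main}). Quantile balancing over that list, applied to $O(n)$ units, matches the procedure up to any fixed tolerance. The comparison holds separately at each outcome distribution, and the competing procedure need not be stable, asymptotically linear, or anywhere near sharp.

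Our second main contribution answers question (2). In any outcome model, the required sample size is the metric entropy of the conditional quantile functions, up to tolerance-dependent factors (Theorem \ref{thm:entropy}). Thus the ability to do quantile regression, which DG showed to be sufficient for sharpness, is also necessary.

Earlier work on dual bounds \cite{dg,dgk,tan24,jls} shows that a good estimate of a dual function yields a good bound. The closest results we know in the other direction come from learning theory. There, a procedure that distinguishes structured binary labels from noise can be turned into a learner \cite{vadhan,kl}. The reduction of \cite{kl} is computationally efficient, but turns $n$ samples into order $n^3$. Under i.i.d.\ validity a polynomial loss is unavoidable, because predictability can be certified long before anything can be predicted \cite{kv,lb}. Our finding is that finite population validity removes this loss.

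Two limitations should be stated at the outset. The list in Theorem \ref{thm:main} is shown to exist, but we give no efficient algorithm for finding it. Also, the constant factors grow polynomially as the tolerance shrinks, so the results locate sample size thresholds and do not give exact rates of convergence.

\subsection{Setting and background}

The data are $(X_i,Y_i,Z_i)$ for $i\le n$, with covariates in a standard Borel space $\X$, outcomes in $[0,1]$, and binary treatments. We fix a covariate law $P_X$, a nominal propensity score $e(\cdot)$, and a probability measure $\nu$ on $[0,1]$. Procedures are allowed to use all three.

\begin{condition}\label{c:overlap}\textup{\textbf{(Overlap)}}
For some $\eta>0$, we have $\eta\le e(x)\le 1-\eta$ for all $x$.
\end{condition}

\begin{condition}\label{c:density}\textup{\textbf{(Density)}}
Under $P$, we have $X\sim P_X$ and $Z\mid X\sim\textup{Bernoulli}(e(X))$, and $Y\mid X,Z$ has a density $f_P(y|x,z)\le B$ with respect to $\nu$.
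\end{condition}

We assume Condition \ref{c:overlap}, fix $B\ge2$, and let $\cP_B$ be the set of laws satisfying Condition \ref{c:density}. The dependence of $f_P$ on $x$ is unrestricted. If $\nu$ is uniform on $B$ points, then $\cP_B$ contains every outcome model on those points. The role of the density bound is to stop the trailing digits of a single outcome from encoding a whole quantile function.

We only discuss upper bounds. Lower bounds follow on replacing $Y$ by $1-Y$.

\section{The marginal sensitivity model in finite populations}

A \emph{population} is a list of $n$ units $(x_i,y_i(0),y_i(1),\pi_i)$. It generates data by drawing $Z_i\sim\text{Bernoulli}(\pi_i)$ independently and revealing $(x_i,y_i(Z_i),Z_i)$. The estimand is
\[
\psi_n=\frac1n\sum_{i=1}^n\{y_i(1)-y_i(0)\}.
\]
Fix $\Lambda\ge1$, and set $\tau=\Lambda/(\Lambda+1)$ and $L=1+\Lambda/\eta$.

\begin{assumptionL}\textup{\textbf{(Marginal sensitivity model)}}
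Each unit's odds of treatment are within a factor $\Lambda$ of the nominal odds. Equivalently, $e_-(x_i)\le\pi_i\le e_+(x_i)$, where
\[
e_-=\frac{e}{e+(1-e)\Lambda},\qquad e_+=\frac{e}{e+(1-e)/\Lambda}.
\]
\end{assumptionL}

A \emph{sensitivity analysis} $\hat\psi$ is any real-valued measurable function of the data and an independent random seed. It is \emph{valid at level $\alpha$} if $\PP(\hat\psi\ge\psi_n)\ge1-\alpha$ in every population satisfying Assumption $\Lambda$. As is customary in power calculations for sensitivity analysis \cite{rosenbaum}, validity is required in fixed populations, while performance is measured on i.i.d.\ data.

We use quantile balancing in its dual form \cite{dg,dgk,tan24}. A \emph{candidate} is a measurable map $q=(q_0,q_1):\X\to[0,1]^2$. Suppressing the argument $x$ on the right, its score is
\[
\ell_q(x,y,z)=q_1-q_0+z\left\{\frac{(y-q_1)_+}{e_-}-\frac{(q_1-y)_+}{e_+}\right\}+(1-z)\left\{\frac{(q_0-y)_+}{1-e_+}-\frac{(y-q_0)_+}{1-e_-}\right\}.
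\]
The score is convex and Lipschitz in $q(x)$, and $|\ell_q|\le L$. We call $\Psi_P(q)=\E_P[\ell_q]$ the \emph{quantile balancing bound} of $q$. It bounds every inverse propensity weighted contrast whose propensities lie in $[e_-,e_+]$ and balance $q_z$ in arm $z$. With the check function $\rho_t(u)=tu_++(1-t)(-u)_+$ and $\mu(x,z)=\E_P[Y|X=x,Z=z]$, rearranging gives
\begin{equation}\label{eq:check}
\begin{split}
\Psi_P(q)={}&\E_P[\mu(X,1)-\mu(X,0)]\\
&+(\Lambda-\Lambda^{-1})\,\E_P\left[Z\tfrac{1-e}{e}\rho_\tau(Y-q_1)+(1-Z)\tfrac{e}{1-e}\rho_{1-\tau}(Y-q_0)\right].
\end{split}
\end{equation}
Hence $\Psi_P$ is minimized by the conditional $\tau$-quantile in the treated arm and the conditional $(1-\tau)$-quantile in the control arm. By Proposition 2 and Theorem 2 of DG, the minimum
\[
\psi^+(P)=\min_q\Psi_P(q)
\]
is the upper endpoint of the partially identified set for the average treatment effect.

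\subsection{Sharpness and what the data can certify}

Although $\psi^+(P)$ is a function of the observed-data law, it may be far from anything a valid analysis can report. Consider a single index model with a unit vector $\beta$:
\begin{equation}\label{eq:index}
X\sim\mathcal N(0,I_d),\qquad Z\mid X\sim\text{Bernoulli}(\tfrac12),\qquad Y\mid X,Z\sim F(\cdot\,|\,\beta^\top X,Z).
\end{equation}
Here $F$ is fixed and known, has $\nu$-density at most $B$, and is Lipschitz in the index in total variation. Let $\psi^\varnothing$ be the sharp bound computed from the law of $(Y,Z)$ alone. Neither $\psi^\varnothing$ nor $\psi^+$ depends on $\beta$ or $d$. The next result is a consequence of the theorems below.

\begin{corollary}\label{cor:index}\textup{\textbf{(Predictive covariates can be useless)}}
In model \eqref{eq:index}, fix $\alpha\in(0,1)$, draw $\beta$ uniformly from the sphere, and let $n\to\infty$.
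\begin{enumerate}
\item If $d/n\to0$, there is a quantile balancing analysis, valid at level $\alpha$, with $\hat\psi\le\psi^++o_P(1)$.
\item If $d/n\to\infty$, every sequence of analyses valid at level $\alpha$ has $\liminf\PP(\hat\psi\ge\psi^\varnothing-\varepsilon)\ge1-\alpha$ for all $\varepsilon>0$.
\end{enumerate}
\end{corollary}

For example, take $\Lambda=2$ and a binary outcome with success probability $\Phi(\sigma\beta^\top X)$. Then $\psi^\varnothing=1/4$, while $\psi^+\to0$ as $\sigma\to\infty$. When $d\gg n$, no valid method closes any fixed part of this gap.

One might try to prove (ii) by arguing that the outcomes look independent of the covariates. They need not, since a quadratic statistic can detect a linear signal once $n\gg\sqrt d$ \cite{kv}. To show that a large value of $\psi_n$ cannot be ruled out, we must exhibit confounded populations that reproduce that statistic and every other one. This is the finite population form of data-compatibility.

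\section{Completeness results}

\subsection{Every valid analysis is limited by a list of quantiles}

\begin{theorem}\label{thm:main}\textup{\textbf{(Converse to quantile balancing)}}
Let $\varepsilon,\delta\in(0,1)$ and $n\ge(16L/\delta\varepsilon)^2$. For every sensitivity analysis $\hat\psi$ on $n$ units that is valid at level $\alpha$, there is a finite set of candidates $\cQ$ with
\[
\log|\cQ|\le C_0\,\frac{\Lambda L^2(\log B)^2}{\delta^2\varepsilon^2}\;n
\]
such that, for every $P\in\cP_B$,
\[
P^n\Big(\hat\psi\ge\min_{q\in\cQ}\Psi_P(q)-\varepsilon\Big)\ge1-\alpha-\delta .
\]
Here $C_0$ is an absolute constant.
\end{theorem}

Validity by itself suggests only that $\hat\psi$ should usually exceed the minimum of $\Psi_P$ over \emph{all} candidates, up to sampling error. The theorem replaces this by the minimum over a list that is short enough to search with $O(n)$ observations. The list depends on the procedure and on the fixed features of the problem, but not on the outcome distribution. Its size bound involves neither $\X$ nor $P_X$.

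\subsection{Data-compatible populations}

The theorem rests on the following analogue of DG's simultaneous achievability result.

\begin{proposition}\label{prop:compat}\textup{\textbf{(Data-compatible populations)}}
Let $\Pi$ be a finitely supported distribution on $\cP_B$, and let $m\ge2(\Lambda+2)$ be an integer. On one probability space we can construct $P\sim\Pi$, a random population of $n$ units satisfying Assumption $\Lambda$, a dataset, and a random candidate $\bar q$ with the following properties:
\begin{enumerate}
\item Given $P$, the data are i.i.d.\ from $P$.
\item Given the population, the data follow the finite population model exactly.
\item $\E[(\Psi_P(\bar q)-\psi_n)_+]\le 2L/\sqrt n+4L\sqrt{(\Lambda+2)(\log B)/m}$.
\item There is a probability measure $\varrho$ on candidates, not depending on the realized $P$, with $\law(\bar q\mid P)\le B^{2mn}\varrho$.
\end{enumerate}
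\end{proposition}

Properties (i) and (ii) give two explanations of the same data. In the second, the treatment effect is nearly as large as the quantile balancing bound of $\bar q$, and by (iv) this candidate carries only $O(n)$ bits of information about $P$.

The difficulty is the word ``exactly.'' Averaging over $P$ makes the observations dependent, and the population has to absorb all of that dependence, as a latent variable does in Wyner's common information \cite{wyner}. Conditioning on $P$ would do so, but this reveals too much and only leads back to $\psi^+(P)$. Finite de Finetti theorems and pinning arguments \cite{df,montanari,austin} reveal less, but deliver only approximate independence. Validity says nothing about data that are nearly independent in an average sense.

Our construction hides each unit in a block of $m$ draws from $P$, the rest of which are decoys. We then visit the units in order. For unit $i$, we compute the conditional law of its outcomes given the units already built and the \emph{entire} later blocks. We complete unit $i$ to DG's worst case for that law. After this step, its treatment is a coin toss independent of everything still to come. The completed units leak information about later blocks, but only $O(1)$ bits per block on average. Since they were built without knowing which member of each later block is real, only $O(1/m)$ of those bits concern the real one.

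The constructed populations also agree with the nominal propensity score on average: the terms $\pi_i-e(X_i)$ have mean zero given $X_i$ and the earlier units. By Azuma's inequality, any fixed functions $h_1,\dots,h_k:\X\to[-1,1]$ satisfy
\[
\max_j\Big|\frac1n\sum_i h_j(X_i)\{\pi_i-e(X_i)\}\Big|\le\sqrt{2\log(2k/\delta')/n}
\]
with probability at least $1-\delta'$. So Theorem \ref{thm:main}, with $\alpha+\delta'$ in place of $\alpha$, also covers procedures that are valid only in populations obeying these inequalities. Likewise, validity is used only for potential outcomes in the support of $\nu$.

\section{Sensitivity analysis}

\subsection{Matching any analysis by quantile balancing}

Given a finite list $\cQ$ and $N$ units, define
\[
\hat\psi_\cQ=\min_{q\in\cQ}\frac1N\sum_{i=1}^N\ell_q(X_i,Y_i,Z_i)+r,\qquad r=L\sqrt{\frac{2\log(|\cQ|/\alpha')}{N}}.
\]

\begin{proposition}\label{prop:valid}\textup{\textbf{(Quantile balancing over a list)}}
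The analysis $\hat\psi_\cQ$ is valid at level $\alpha'$. On i.i.d.\ data from any $P\in\cP_B$, with probability at least $1-\delta$,
\[
\hat\psi_\cQ\le\min_{q\in\cQ}\Psi_P(q)+r+L\sqrt{2\log(1/\delta)/N}.
\]
\end{proposition}

This routine fact converts Theorem \ref{thm:main} into a comparison between procedures.

\begin{corollary}\label{cor:dom}\textup{\textbf{(Completeness)}}
In the setting of Theorem \ref{thm:main}, take $\alpha'\in[e^{-n},1)$ and
\[
N\ge C_1\Lambda L^4(\log B)^2\delta^{-2}\varepsilon^{-4}\,n,
\]
where $C_1$ is an absolute constant. Then $\hat\psi_\cQ$ is valid at level $\alpha'$. If $\hat\psi$ and $\hat\psi_\cQ$ are computed on i.i.d.\ samples of sizes $n$ and $N$ from any $P\in\cP_B$, then
\[
\PP(\hat\psi_\cQ\le\hat\psi+2\varepsilon)\ge1-\alpha-2\delta .
\]
\end{corollary}

\subsection{The sample size needed for sharpness}

Let $\cP\subseteq\cP_B$ be any outcome model. Call $\hat\psi$ \emph{$\varepsilon$-sharp on $\cP$} if $P^n(\hat\psi\le\psi^+(P)+\varepsilon)\ge3/4$ for all $P\in\cP$. Define the \emph{quantile entropy}
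\[
H(\varepsilon;\cP)=\inf\Big\{\log|\cQ|\;:\;\min_{q\in\cQ}\Psi_P(q)\le\psi^+(P)+\varepsilon\text{ for all }P\in\cP\Big\}.
\]
By \eqref{eq:check}, this is the entropy of the model's quantile functions in weighted excess check loss. Suppose that $\Lambda>1$, that $\nu$ is Lebesgue measure, and that the densities are also at least $1/B$. Then the excess loss is comparable to squared $L^2(P_X)$ distance, so $H$ lies between ordinary metric entropies at two radii of order $\sqrt\varepsilon$.

\begin{theorem}\label{thm:entropy}\textup{\textbf{(Sharpness is governed by entropy)}}
Let $\cP\subseteq\cP_B$, $\alpha\in(0,\frac12]$, and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item If an analysis on $n\ge(128L/\varepsilon)^2$ units is valid at level $\alpha$ and $\varepsilon$-sharp on $\cP$, then
\[
n\ge\frac{\varepsilon^2\,H(2\varepsilon;\cP)}{64C_0\Lambda L^2(\log B)^2}.
\]
\item If $n\ge32L^2\varepsilon^{-2}\{H(\varepsilon/2;\cP)+\log(4/\alpha)\}$, then quantile balancing over a suitable list is valid at level $\alpha$ and $\varepsilon$-sharp on $\cP$.
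\end{enumerate}
\end{theorem}

Entropy is also what governs learning under a fixed covariate law \cite{bi}. This gives an equivalence.

\begin{corollary}\label{cor:equiv}\textup{\textbf{(Sensitivity analysis and quantile regression)}}
Let $\cP_k\subseteq\cP_B$ be a sequence of models, where $\X$, $P_X$ and $e$ may vary but $\Lambda,\eta,B$ and $\alpha\in(0,\frac12]$ are fixed. For any $r_k\to\infty$, the following are equivalent:
\begin{enumerate}
\item For every $\varepsilon>0$ there is $c>0$ such that, for all large $k$, some valid analysis on $\lceil cr_k\rceil$ units is $\varepsilon$-sharp on $\cP_k$.
\item For every $\varepsilon>0$, we have $H(\varepsilon;\cP_k)=O(r_k)$.
\item For every $\varepsilon>0$ there is $c>0$ such that, for all large $k$, some estimator $\hat q$ based on $\lceil cr_k\rceil$ observations has $\Psi_P(\hat q)\le\psi^+(P)+\varepsilon$ with probability at least $3/4$ under every $P\in\cP_k$.
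\end{enumerate}
\end{corollary}

\subsection{Comparison with the superpopulation model}

Call $\hat\psi$ \emph{superpopulation valid} if $P^n(\hat\psi\ge\psi^+(P))\ge1-\alpha$ for every outcome distribution on $[0,1]$, with $P_X$ and $e$ held fixed. This looks like a small change of definition, but the results above do not survive it. The following example uses the collision idea of \cite{lb}.

\begin{proposition}\label{prop:sep}\textup{\textbf{(The two notions of validity differ)}}
Fix $\Lambda>1$ and $\alpha\in(0,1)$, and set $c_\Lambda=(\Lambda-1)/(2\Lambda)$. Let $X$ be uniform on $M$ points, let $e=1/2$, and let $\cP$ consist of the laws with $Y=\theta(X)$ for some binary function $\theta$. Then $H(c_\Lambda/2;\cP)\ge M/8$. However, if $n\le M$ and $n/\sqrt M\to\infty$, there is a superpopulation valid analysis that converges in probability to $\psi^+(P)=0$, uniformly on $\cP$.
\end{proposition}

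In this model, sharpness takes order $M$ units under finite population validity and little more than $\sqrt M$ under superpopulation validity. The faster procedure extrapolates from a few exactly matched pairs to all the other units. The assumption of identical distributions is what licenses that step.

\subsection{Other partially identified problems}

The argument is not confined to the marginal sensitivity model. Let $\Theta$ be a finite set of unit types and $\mathcal O$ a finite set of observations. A unit of type $\theta$ reveals its covariates and an observation drawn from a known kernel $K(\cdot|\theta)$, independently of the other units. The estimand is $\psi_n=n^{-1}\sum_ig(\theta_i)$, and validity means coverage for every list of covariates and types. Examples include:
\begin{enumerate}
\item the fraction of units harmed in a Bernoulli experiment with finitely many outcome values;
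\item the average effect of a binary treatment on a binary outcome, given a Bernoulli instrument \cite{bp};
\item the average effect on a binary outcome in Rosenbaum's model for independent pairs \cite{rosenbaum}, where each pair counts as one unit and the types use the two extreme assignment probabilities.
\end{enumerate}

For a law $p$ on $\Theta$, linear programming duality gives
\begin{equation}\label{eq:lp}
\max\Big\{\sum_\theta p'(\theta)g(\theta):p'\ge0,\ p'K=pK\Big\}=\min\Big\{\sum_o(pK)(o)h(o):Kh\ge g\Big\}.
\end{equation}
Choose one point from each minimal face of the polyhedron $\{h:Kh\ge g\}$. The resulting finite set contains a minimizer for every $p$. Let $\mathcal C$ be its convex hull. A candidate is now a measurable map $q:\X\to\mathcal C$, with score $\ell_q(x,o)=q(x)(o)$. The bounds $\Psi_P(q)=\E_P[\ell_q]$ are dual bounds of the kind studied in \cite{jls}, and their minimum is the sharp bound.

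\begin{theorem}\label{thm:lp}\textup{\textbf{(Converse to dual bounds)}}
In any such model with finite $\Theta$ and $\mathcal O$, Theorems \ref{thm:main} and \ref{thm:entropy}, Proposition \ref{prop:valid}, and Corollary \ref{cor:dom} hold with constants depending only on $(K,g)$. The class $\cP_B$ is replaced by all observed-data laws with $X\sim P_X$ and an arbitrary conditional distribution of types.
\end{theorem}

\section{Conclusion}

DG found that at the population level, the infinitely many constraints imposed by the data reduce to balancing the true quantiles. Under Conditions \ref{c:overlap} and \ref{c:density}, we have found a finite population counterpart. Whatever a valid analysis can certify with $n$ units can be certified, up to a fixed tolerance, by balancing quantiles learned from $O(n)$ units.

Several questions remain. We do not know the best dependence on the tolerance in Theorem \ref{thm:main}, or whether a computationally efficient analysis can be matched by an efficient quantile regression at linear cost. It would also be useful to treat designs with dependent assignments, such as complete randomization.

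\begin{thebibliography}{99}\small
\bibitem{austin} Austin, T. (2020). Multi-variate correlation and mixtures of product measures. \emph{Kybernetika} 56.
\bibitem{bp} Balke, A. and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{JASA} 92.
\bibitem{bns} Beimel, A., K. Nissim, and U. Stemmer (2019). Characterizing the sample complexity of pure private learners. \emph{JMLR} 20.
\bibitem{bi} Benedek, G. and A. Itai (1991). Learnability with respect to fixed distributions. \emph{Theoretical Computer Science} 86.
\bibitem{blm} Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{df} Diaconis, P. and D. Freedman (1980). Finite exchangeable sequences. \emph{Annals of Probability} 8.
\bibitem{dg} Dorn, J. and K. Guo (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{JASA} 118. arXiv:2102.04543.
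\bibitem{dgk} Dorn, J., K. Guo, and N. Kallus (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{JASA} 120.
\bibitem{gpw} G\"o\"os, M., T. Pitassi, and T. Watson (2020). Query-to-communication lifting for BPP. \emph{SIAM Journal on Computing} 49.
\bibitem{jls} Ji, W., L. Lei, and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\bibitem{kv} Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.
\bibitem{kl} Kothari, P. and R. Livni (2018). Agnostic learning by refuting. \emph{ITCS}. arXiv:1709.03871.
\bibitem{lb} Lee, Y. and R. F. Barber (2021). Distribution-free inference for regression: discrete, continuous, and in between. \emph{NeurIPS}.
\bibitem{montanari} Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications} 19.
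\bibitem{rm} Raz, R. and P. McKenzie (1999). Separation of the monotone NC hierarchy. \emph{Combinatorica} 19.
\bibitem{rosenbaum} Rosenbaum, P. R. (2010). \emph{Design of Observational Studies}. Springer.
\bibitem{sz} Steinke, T. and L. Zakynthinou (2020). Reasoning about generalization via conditional mutual information. \emph{COLT}.
\bibitem{tan06} Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{JASA} 101.
\bibitem{tan24} Tan, Z. (2024). Model-assisted sensitivity analysis for treatment effects under unmeasured confounding via regularized calibrated estimation. \emph{JRSS B} 86.
\bibitem{vadhan} Vadhan, S. (2017). On learning vs.\ refutation. \emph{COLT}.
\bibitem{wyner} Wyner, A. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory} 21.
\bibitem{xr} Xu, A. and M. Raginsky (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}.
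\bibitem{zsb} Zhao, Q., D. Small, and B. Bhattacharya (2019). Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. \emph{JRSS B} 81.
\end{thebibliography}

\appendix
\section{Appendix: proofs}

The proofs appear in logical order, and the main argument is in Section \ref{s:compat}. We write $\KL$ for relative entropy and $I$ for mutual information. We use their chain rules and data processing inequalities, together with two standard facts:
\begin{enumerate}[label=(\alph*)]
\item $I(V;G)+\KL(\law(V)\|R)=\E\,\KL(\law(V|G)\|R)$ for any fixed law $R$.
\item $\sum_jI(V_j;G)\le I((V_j)_j;G)$ when the $V_j$ are independent.
\end{enumerate}
The concentration, symmetrization, contraction, and Donsker--Varadhan inequalities can be found in \cite{blm}.

\subsection{Supporting lemmas for a single unit}

Both lemmas restate ideas of DG in the form we need.

\begin{lemma}\label{lem:dual}
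If $\pi\in[e_-(x),e_+(x)]$, then for every candidate $q$,
\[
\pi\ell_q(x,y(1),1)+(1-\pi)\ell_q(x,y(0),0)\ge y(1)-y(0).
\]
Equality holds if $\pi=e_-(x)$ and $y(z)\ge q_z(x)$ for both $z$, or if $\pi=e_+(x)$ and $y(z)\le q_z(x)$ for both $z$.
\end{lemma}

\begin{proof}
Since $\pi/e_-\ge1\ge\pi/e_+$, the treated term is at least $y(1)-q_1$. Since $(1-\pi)/(1-e_+)\ge1\ge(1-\pi)/(1-e_-)$, the control term is at least $q_0-y(0)$. Adding $q_1-q_0$ gives the inequality. In the two stated cases, every ratio that multiplies a nonzero quantity equals one.
\end{proof}

Fix $x$ and laws $F_0,F_1$ on $[0,1]$. Put $t_1=\tau$, $t_0=1-\tau$, and $q_z=F_z^{-1}(t_z)$. Let $F_z^0$ and $F_z^1$ be the images under $F_z^{-1}$ of the uniform laws on $(0,t_z)$ and $(t_z,1)$. The \emph{completion} of an observation $(Y,Z)$ uses fresh randomness as follows. Draw $R$ uniformly from $[F_Z(Y-),F_Z(Y)]$ and set $U=\mathbb I\{R>t_Z\}$. Set $Y(Z)=Y$ and draw $Y(1-Z)\sim F^U_{1-Z}$. Finally, set $\pi=e_-(x)$ if $U=1$ and $\pi=e_+(x)$ if $U=0$.

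\begin{lemma}\label{lem:complete}
Suppose that $Z\sim\textup{Bernoulli}(e(x))$ and $Y\mid Z\sim F_Z$. Then the completion satisfies $\PP(Z=1\mid Y(0),Y(1),\pi)=\pi$, and equality holds almost surely in Lemma \ref{lem:dual} for the values $(q_0,q_1)$ above.
\end{lemma}

\begin{proof}
The variable $R$ is uniform and independent of $Z$, and $Y=F_Z^{-1}(R)$ almost surely. Given $(U,Z)$, the pair $(Y(0),Y(1))$ therefore has law $F_0^U\otimes F_1^U$, which does not depend on $Z$. Also $\PP(U=1|Z=1)=1-\tau$ and $\PP(U=1|Z=0)=\tau$. Since $\tau/(1-\tau)=\Lambda$, Bayes' rule gives $\PP(Z=1|U,Y(0),Y(1))=\pi$. Both potential outcomes are at least their $q_z$ when $U=1$, and at most their $q_z$ when $U=0$. These are the two equality cases.
\end{proof}

\subsection{Proof of Proposition \ref{prop:compat}}\label{s:compat}

Hiding an observation among decoys is the device behind the supersamples of \cite{sz}. Our block-by-block accounting of information is inspired by lifting arguments in communication complexity \cite{rm,gpw}.

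\subsubsection{Construction}

For $P\in\cP_B$, let $\tilde P$ be the law of $W=(X,S)$, where $X\sim P_X$ and $S=(S(0),S(1))$ has conditionally independent coordinates with densities $f_P(\cdot|X,0)$ and $f_P(\cdot|X,1)$. Its density with respect to $\omega=P_X\otimes\nu\otimes\nu$ is at most $B^2$.

Draw $P\sim\Pi$. Given $P$, draw i.i.d.\ variables $W_{ij}\sim\tilde P$ for $i\le n$ and $j\le m$, and call $\bW_i=(W_{ij})_{j\le m}$ the $i$-th block. Let $\zeta_1,\dots,\zeta_n$ be independent of each other and of all these variables. Each $\zeta_i$ consists of a uniform index $J_i\in\{1,\dots,m\}$, a uniform variable $\xi_i\in[0,1]$, and the randomness for one completion, all independent. The data are
\[
(X_i,S_i)=W_{iJ_i},\qquad Z_i=\mathbb I\{\xi_i\le e(X_i)\},\qquad Y_i=S_i(Z_i).
\]
Property (i) is immediate.

We define the units $A_i=(X_i,Y_i(0),Y_i(1),\pi_i)$ recursively. Once $A_{<i}$ has been defined, set
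\[
G_i=(A_{<i},\bW_{>i}).
\]
Let $p_i(\cdot|G_i,x)$ be a regular conditional law of $S_i$ given $G_i$ and $X_i=x$. We do \emph{not} condition on $P$ here, so $p_i$ is one fixed kernel determined by $\Pi$. Let $F_{i0},F_{i1}$ be its marginals, and define the $G_i$-measurable candidate
\[
q^{(i)}_z(x)=F_{iz}^{-1}(t_z\,|\,G_i,x).
\]
Obtain $A_i$, together with $U_i$, by completing $(Y_i,Z_i)$ with respect to the laws $F_{iz}(\cdot|G_i,X_i)$. The population is $(A_1,\dots,A_n)$, and it satisfies Assumption $\Lambda$. Finally, set $\bar q=n^{-1}\sum_iq^{(i)}$.

The candidate $\bar q$ is a fixed function of the blocks and the $\zeta_i$. Let $\varrho$ be its law when the blocks are instead drawn from $\omega^{mn}$. Since $\tilde P^{mn}\le B^{2mn}\omega^{mn}$, property (iv) follows.

\subsubsection{Exact independence}

The variable $\xi_i$ is independent of $(G_i,X_i,S_i)$. Given $(G_i,X_i)$, the pair $(Y_i,Z_i)$ therefore satisfies the hypothesis of Lemma \ref{lem:complete}. Hence $\PP(Z_i=1|G_i,A_i)=\pi_i$. Averaging also gives $\E[\pi_i|G_i,X_i]=e(X_i)$, as claimed in the main text.

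Let $\mathcal F_i=\sigma(G_i,A_i,\zeta_{>i})$. Since $\zeta_{>i}$ is independent of $(G_i,A_i,Z_i)$,
\begin{equation}\label{eq:coin}
\PP(Z_i=1\mid\mathcal F_i)=\pi_i .
\end{equation}
The stages after $i$ use only $A_{\le i}$, $\bW_{>i}$, and $\zeta_{>i}$. So the whole population is $\mathcal F_i$-measurable, as are $G_k$ and $Z_k$ for all $k>i$. It follows that $\PP(Z_i=1|A_1,\dots,A_n,Z_{>i})=\pi_i$ for every $i$. Given the population, the treatments are thus independent Bernoulli variables with means $\pi_i$. Since $Y_i=Y_i(Z_i)$, this proves (ii).

\subsubsection{Bounding the leaked information}

Define
\[
\lambda_i=I(\bW_i;G_i\mid P),\qquad \iota_i=I(A_i;\bW_{>i}\mid A_{<i},P),\qquad \kappa_i=\E\,\KL\big(\law(X_i,S_i|G_i,P)\,\|\,\omega\big).
\]
We prove three relations among these quantities.

\emph{First, the decoys dilute the leak.} The index $J_i$ is independent of $(\bW_i,G_i,P)$, so fact (b) gives
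\[
I(W_{iJ_i};G_i|P)\le I(W_{iJ_i},J_i;G_i|P)=\frac1m\sum_jI(W_{ij};G_i|P)\le\frac{\lambda_i}m .
\]
Since $\KL(\tilde P\|\omega)\le2\log B$, fact (a), applied conditionally on $P$, yields
\begin{equation}\label{eq:kappa}
\kappa_i\le\lambda_i/m+2\log B .
\end{equation}

\emph{Second, each new unit leaks little.} The unit $A_i$ is a function of $V_i=(X_i,Z_i,Y_i,U_i,Y_i(1-Z_i))$. Let $R_0$ be the law of a vector with $X\sim P_X$ and $Z|X\sim\text{Bernoulli}(e(X))$, whose last three coordinates are independent draws from $\nu$, $\text{Bernoulli}(\frac12)$, and $\nu$. By fact (a),
\[
\iota_i\le I(V_i;G_i,P)\le\E\,\KL\big(\law(V_i|G_i,P)\,\|\,R_0\big).
\]
Expand the right side by the chain rule. The first three coordinates contribute at most $\kappa_i$, by data processing. The bit $U_i$ contributes at most $\log2$. The last coordinate contributes $\E\,\KL(F^{U_i}_{i,1-Z_i}\|\nu)$, with the laws evaluated at $(G_i,X_i)$.

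To bound this last term, note that $F_{iz}=t_zF_{iz}^0+(1-t_z)F_{iz}^1$. The density of each component is at most the density of $F_{iz}$ divided by that component's weight. Therefore
\[
t_z\KL(F^0_{iz}\|\nu)+(1-t_z)\KL(F^1_{iz}\|\nu)\le\KL(F_{iz}\|\nu)+\log2\le\KL(p_i\|\nu\otimes\nu)+\log2 .
\]
Both weights are at least $1/(\Lambda+1)$. Moreover, $\E\,\KL(p_i\|\nu\otimes\nu)\le\kappa_i$, by convexity and the chain rule. So the last term is at most $(\Lambda+1)(\kappa_i+\log2)$. Combining this with \eqref{eq:kappa} and $B\ge2$,
\begin{equation}\label{eq:iota}
\iota_i\le(\Lambda+2)(\kappa_i+\log2)\le\lambda_i/2+3(\Lambda+2)\log B .
\end{equation}

\emph{Third, leaked information is counted only once.} Let $\Phi_i=I(A_{<i};\bW_{\ge i}|P)$, so that $\Phi_1=\Phi_{n+1}=0$. The blocks are independent given $P$, so $\lambda_i=I(\bW_i;A_{<i}|\bW_{>i},P)$. The chain rule gives
\[
\Phi_i=I(A_{<i};\bW_{>i}|P)+\lambda_i,\qquad \Phi_{i+1}=I(A_{<i};\bW_{>i}|P)+\iota_i .
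\]
If $\Phi_i$ is finite, then so are $\lambda_i$, $\iota_i$ (by \eqref{eq:iota}), and $\Phi_{i+1}$. By induction, all of these are finite. Subtracting the two identities and summing gives $\sum_i\lambda_i=\sum_i\iota_i$. With \eqref{eq:iota}, we conclude that
\begin{equation}\label{eq:leak}
\frac1n\sum_{i=1}^n\lambda_i\le6(\Lambda+2)\log B .
\end{equation}

\subsubsection{The treatment effect in the population}

Put $\tilde\ell_q(x,s)=e(x)\ell_q(x,s(1),1)+(1-e(x))\ell_q(x,s(0),0)$, whose mean under $\tilde P$ is $\Psi_P(q)$. Define
\[
g_i=Y_i(1)-Y_i(0),\qquad a_i=\ell_{q^{(i)}}(X_i,Y_i,Z_i),\qquad b_i=\frac1m\sum_{j=1}^m\tilde\ell_{q^{(i)}}(W_{ij}).
\]

By \eqref{eq:coin} and the equality in Lemma \ref{lem:complete}, we have $\E[a_i|\mathcal F_i]=g_i$. For $k>i$, the difference $a_k-g_k$ is $\mathcal F_i$-measurable. These differences are therefore orthogonal, and each has second moment at most $L^2$. Hence
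\[
\E\Big|\frac1n\sum_ia_i-\psi_n\Big|\le L/\sqrt n .
\]

Next, let $\mathcal H_i=\sigma(P,\bW_1,\dots,\bW_n,\zeta_{<i})$. The candidate $q^{(i)}$ is $\mathcal H_i$-measurable, so averaging over $(J_i,\xi_i)$ gives $\E[a_i|\mathcal H_i]=b_i$. For $k<i$, the difference $a_k-b_k$ is $\mathcal H_i$-measurable. Hence
\[
\E\Big|\frac1n\sum_i(a_i-b_i)\Big|\le L/\sqrt n .
\]

Finally, we bound $\Delta_i=b_i-\Psi_P(q^{(i)})$ by the argument of \cite{xr}. If $G_i$ were independent of $\bW_i$ given $P$, Hoeffding's lemma would give $\E e^{t|\Delta_i|}\le2e^{t^2L^2/2m}$. The relative entropy of the actual joint law from that one is $\lambda_i$. By the Donsker--Varadhan inequality,
\[
t\,\E|\Delta_i|\le\lambda_i+\log2+t^2L^2/(2m)\qquad\text{for all }t>0 .
\]
Optimizing gives $\E|\Delta_i|\le L\sqrt{2(\lambda_i+\log2)/m}$. By Jensen's inequality and \eqref{eq:leak},
\[
\frac1n\sum_i\E|\Delta_i|\le4L\sqrt{(\Lambda+2)(\log B)/m}.
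\]
Convexity gives $\Psi_P(\bar q)\le n^{-1}\sum_i\Psi_P(q^{(i)})$, so adding the three bounds proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:main}}

We first pass from statements about priors to a single list. The minimax step is familiar from the theory of private learning \cite{bns}.

\begin{lemma}\label{lem:cover}
Let $\cP\subseteq\cP_B$, let $c:\cP\to\mathbb R$, and let $\gamma,\varepsilon_0>0$. Suppose that for every finitely supported $\Pi$ on $\cP$ there is a candidate $q$ with $\Pi\{P:\Psi_P(q)\le c(P)\}\ge\gamma$. Then there is a list $\cQ$ of at most $1+16L^2B/(\gamma\varepsilon_0)^2$ candidates with $\min_{q\in\cQ}\Psi_P(q)\le c(P)+\varepsilon_0$ for all $P\in\cP$.
\end{lemma}

\begin{proof}
Point masses show that $c\ge-L$, and replacing $c$ by $\min(c,L)$ preserves the hypothesis. So assume $|c|\le L$. Let $T=\lfloor16L^2B/(\gamma\varepsilon_0)^2\rfloor+1$.

First take a finite subset $\cP'\subseteq\cP$. Candidates induce only finitely many sets $\{P\in\cP':\Psi_P(q)\le c(P)\}$. By von Neumann's minimax theorem, there is a finitely supported random candidate $q$ with $\PP(\Psi_P(q)\le c(P))\ge\gamma$ for every $P\in\cP'$. Let $q^1,\dots,q^T$ be independent copies.

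Let $\varphi$ equal one on $(-\infty,0]$, equal zero on $[\varepsilon_0,\infty)$, and be linear in between. Write $\varphi_P(q)=\varphi(\Psi_P(q)-c(P))$. With independent random signs $\sigma_j$, symmetrization and contraction give
\[
\E\max_{P\in\cP'}\Big\{\E\varphi_P(q)-\frac1T\sum_j\varphi_P(q^j)\Big\}\le\frac{2}{\varepsilon_0}\,\E\max_{P\in\cP'}\frac1T\sum_j\sigma_j\{\Psi_P(q^j)-c(P)\}.
\]
Let $P_0$ be the law with $f_{P_0}\equiv1$. Then $\Psi_P(q)=\langle f_P,\ell_q\rangle$ in $L^2(P_0)$, with $\|f_P\|\le\sqrt B$ and $\|\ell_q\|\le L$. By Cauchy--Schwarz, the right side is at most
\[
\frac{2(L\sqrt B+L)}{\varepsilon_0\sqrt T}\le\frac{4L\sqrt B}{\varepsilon_0\sqrt T}<\gamma .
\]
Since $\E\varphi_P(q)\ge\gamma$, some realization has $\sum_j\varphi_P(q^j)>0$ for every $P\in\cP'$. That list works for $\cP'$.

The set of all candidates is bounded, closed, and convex in $L^2(P_X)^2$, hence weakly compact. Each $\Psi_P$ is convex and norm continuous, so its sublevel sets are weakly closed. The sets
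\[
\{(q^1,\dots,q^T):\min_j\Psi_P(q^j)\le c(P)+\varepsilon_0\},\qquad P\in\cP,
\]
are therefore closed subsets of a compact space. We have shown that any finitely many of them intersect, so they all do.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\alpha+\delta<1$. Let $u(P)$ be the $(\alpha+\delta)$-quantile of $\hat\psi$ under $P^n$, so that
\[
P^n(\hat\psi\le u(P))\ge\alpha+\delta\ge P^n(\hat\psi<u(P)).
\]
Take any finitely supported $\Pi$ on $\cP_B$, and apply Proposition \ref{prop:compat} with
\[
m=\big\lceil(32L/\delta\varepsilon)^2(\Lambda+2)\log B\big\rceil .
\]
The bound in (iii) is then at most $\delta\varepsilon/4$. Compute $\hat\psi$ on the constructed data. Property (i), property (ii) with validity, and property (iii) with Markov's inequality give, respectively,
\[
\PP(\hat\psi\le u(P))\ge\alpha+\delta,\qquad\PP(\hat\psi<\psi_n)\le\alpha,\qquad\PP(\Psi_P(\bar q)>\psi_n+\varepsilon/2)\le\delta/2 .
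\]
Hence $\PP(\Psi_P(\bar q)\le u(P)+\varepsilon/2)\ge\delta/2$. By property (iv),
\[
\int\Pi\{P:\Psi_P(q)\le u(P)+\varepsilon/2\}\,\varrho(\mathrm dq)\ge\gamma:=\tfrac\delta2B^{-2mn},
\]
so the integrand is at least $\gamma$ for some $q$.

Lemma \ref{lem:cover}, with $c=u+\varepsilon/2$ and $\varepsilon_0=\varepsilon/2$, now gives a list with $\min_\cQ\Psi_P-\varepsilon\le u(P)$ for every $P\in\cP_B$. This is the claimed probability bound. The size of the list satisfies
\[
\log|\cQ|\le4mn\log B+\log\{257L^2B/(\delta\varepsilon)^2\},
\]
which is of the stated order.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:valid} and Corollary \ref{cor:dom}}

Fix a population of $N$ units and a candidate $q$. The scores are independent and lie in $[-L,L]$. By Lemma \ref{lem:dual}, their average has mean at least $\psi_N$. By Hoeffding's inequality, the average falls below $\psi_N-r$ with probability at most $e^{-Nr^2/2L^2}=\alpha'/|\cQ|$. A union bound proves validity. The second claim of the proposition is Hoeffding's inequality for the candidate that minimizes $\Psi_P$ over $\cQ$.

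For the corollary, take $\cQ$ from Theorem \ref{thm:main}. For a large enough $C_1$, the choice of $N$ makes $r+L\sqrt{2\log(1/\delta)/N}\le\varepsilon$. Intersect the events in Theorem \ref{thm:main} and Proposition \ref{prop:valid}. \qed

\subsection{Proofs of Theorem \ref{thm:entropy} and Corollary \ref{cor:equiv}}

For part (i) of the theorem, apply Theorem \ref{thm:main} with $\delta=1/8$. Under each $P\in\cP$, the events $\{\hat\psi\ge\min_\cQ\Psi_P-\varepsilon\}$ and $\{\hat\psi\le\psi^+(P)+\varepsilon\}$ have probabilities at least $3/8$ and $3/4$, so they intersect. Thus $\min_\cQ\Psi_P\le\psi^+(P)+2\varepsilon$, and $H(2\varepsilon;\cP)\le\log|\cQ|$.

For part (ii), take a list attaining $H(\varepsilon/2;\cP)$ and apply Proposition \ref{prop:valid} with $\alpha'=\alpha$ and $\delta=1/4$. Each of the two error terms is at most $\varepsilon/4$.

In the corollary, (i) and (ii) are equivalent by the theorem. If (ii) holds, minimize the average score over a list attaining $H(\varepsilon/2;\cP_k)$. Hoeffding's inequality and a union bound then give (iii).

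Conversely, suppose $\hat q$ satisfies (iii) with $N$ observations. Since $P^N\le B^NP_0^N$, running $\hat q$ on data from $P_0$ gives $\Psi_P(\hat q)\le\psi^+(P)+\varepsilon$ with probability at least $\gamma=\frac34B^{-N}$, for each $P\in\cP_k$. Averaging over any $\Pi$ verifies the hypothesis of Lemma \ref{lem:cover}. So $H(2\varepsilon;\cP_k)\le2N\log B+O(1)$, which is (ii). \qed

\subsection{Proof of Theorem \ref{thm:lp}}

Let $L\ge1$ bound the entries of all vectors in $\mathcal C$. Fix Borel choices of a primal solution $p^*(p)$ and a dual solution $h^*(p)\in\mathcal C$ of \eqref{eq:lp}. For instance, take the first optimal basic solution and the first optimal point of the finite set defining $\mathcal C$. We repeat Section \ref{s:compat} with the following changes.

\emph{Construction.} For each $P$, choose a conditional law of types that generates it, and let $S$ be the type. Then $\tilde P$ has density at most $|\Theta|$ with respect to $\omega=P_X\otimes\text{Uniform}(\Theta)$, so (iv) holds with the factor $|\Theta|^{mn}$. The observation $O_i\sim K(\cdot|S_i)$ is drawn using $\xi_i$. Set $q^{(i)}(x)=h^*(p_i(\cdot|G_i,x))$. The unit is $A_i=(X_i,\theta_i)$, where $\theta_i$ is drawn from the posterior given $O_i$ under the prior $p^*(p_i(\cdot|G_i,X_i))$ and the likelihood $K$. The posterior is defined arbitrarily at observations of probability zero.

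\emph{Independence.} Given $(G_i,X_i)$, the observation has law $p_iK=p^*(p_i)K$. Hence $\theta_i$ has conditional law $p^*(p_i)$, and $O_i$ has law $K(\cdot|\theta_i)$ given $(G_i,A_i)$. Complementary slackness gives $\sum_oK(o|\theta_i)\,q^{(i)}(X_i)(o)=g(\theta_i)$ almost surely. These two facts replace Lemma \ref{lem:complete}. As before, they give (ii) and $\E[a_i|\mathcal F_i]=g(\theta_i)$.

\emph{Information.} Inequality \eqref{eq:kappa} becomes $\kappa_i\le\lambda_i/m+\log|\Theta|$. Inequality \eqref{eq:iota} becomes
\[
\iota_i\le I(X_i;G_i,P)+\log|\Theta|\le\kappa_i+\log|\Theta| .
\]
For $m\ge2$, the same telescoping sum gives $n^{-1}\sum_i\lambda_i\le4\log|\Theta|$.

\emph{The estimand.} With $\tilde\ell_q(x,s)=\sum_oK(o|s)\ell_q(x,o)$, the three error bounds are proved without change. They give (iii) with right side $2L/\sqrt n+L\sqrt{2(4\log|\Theta|+\log2)/m}$.

Lemma \ref{lem:cover} holds with $P_0=P_X\otimes\text{Uniform}(\mathcal O)$ and $B=|\mathcal O|$, because $\mathcal C$ is compact and convex and $\Psi_P$ is linear. The constraint $Kh\ge g$ replaces Lemma \ref{lem:dual}. The remaining proofs use nothing else about the model. \qed

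\subsection{Proof of Corollary \ref{cor:index}}

Write $\Psi_\beta$ for the bound under \eqref{eq:index}, and let $c>0$ be a Lipschitz constant for $F$. For every candidate,
\[
|\Psi_\beta(q)-\Psi_{\beta'}(q)|\le2Lc\,\E|(\beta-\beta')^\top X|\le2Lc\|\beta-\beta'\| .
\]
Taking the optimal candidates at the points of a net of the sphere shows that $H(\varepsilon)=O(d)$ for each fixed $\varepsilon$. Proposition \ref{prop:valid}, with $\varepsilon$ tending to zero slowly, proves (i).

For (ii), let $\gamma\sim\mathcal N(0,I_d)$ be independent of $X$. Given $X$, the index $\beta^\top X$ has the law of $\gamma_1\|X\|/\|\gamma\|$. The outcome law in arm $z$, ignoring covariates, is $\E F(\cdot|\gamma_1,z)$. So the expected total variation distance between this law and $\E_\beta F(\cdot|\beta^\top X,z)$ is at most
\[
c\,\E\big[|\gamma_1|\cdot\big|\|X\|/\|\gamma\|-1\big|\big]\to0 .
\]
Under the covariate-free outcome laws, every value of $q(x)$ has expected score at least $\psi^\varnothing$. Hence $\E_\beta\Psi_\beta(q)\ge\psi^\varnothing-o(1)$, uniformly in $q$.

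By concentration of Lipschitz functions on the sphere, there is $c'>0$ such that, for large $d$ and every $q$,
\[
\PP_\beta\big(\Psi_\beta(q)<\psi^\varnothing-\varepsilon/2\big)\le2e^{-c'd}.
\]
Apply Theorem \ref{thm:main} with tolerance $\varepsilon/2$ and any fixed $\delta$. Its list has $\log|\cQ|=O(n)=o(d)$, so a union bound gives $\min_\cQ\Psi_\beta\ge\psi^\varnothing-\varepsilon/2$ with probability tending to one. Therefore $\liminf\PP(\hat\psi\ge\psi^\varnothing-\varepsilon)\ge1-\alpha-\delta$. Let $\delta\to0$. \qed

\subsection{Proof of Proposition \ref{prop:sep}}

\emph{Entropy.} By \eqref{eq:check}, we have $\psi^+=0$ on $\cP$, and
\[
\Psi_\theta(q)\ge\frac{c_\Lambda}M\sum_x\{|q_1(x)-\theta(x)|+|q_0(x)-\theta(x)|\}.
\]
For uniformly random $\theta$, the summands are independent, lie in $[0,2]$, and have mean one. By Hoeffding's inequality, a fixed $q$ has $\Psi_\theta(q)\le c_\Lambda/2$ for at most a fraction $e^{-M/8}$ of the functions $\theta$. This proves the entropy bound.

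\emph{The procedure.} Let $J$ be the number of covariate values at which both arms are observed. At each of them, compare the first treated outcome with the first control outcome. If $J\ge1$ and all $J$ pairs agree, report $3\Lambda\log(1/\alpha)/J$. Otherwise report one.

\emph{Validity.} Take any outcome distribution. Let $S(0),S(1)$ be independent draws from the two arms at $x$, put $\gamma(x)=\PP(S(0)\ne S(1))$, and let $\bar\gamma$ be the average of $\gamma$. If $q_0(x)=q_1(x)=v$, then $\ell_q\le2\Lambda|y-v|$. For an independent copy $v$ of $S(0)$, we have $\E|S(1)-v|\le\gamma(x)$ and, by the triangle inequality, $\E|S(0)-v|\le2\gamma(x)$. Choosing the best $v$ at each $x$ gives $\psi^+(P)\le3\Lambda\bar\gamma$.

Since also $\psi^+(P)\le1$, coverage fails only if $\bar\gamma>\log(1/\alpha)/J$ and all pairs agree. Given $J$, the matched values form a uniformly random subset. By Maclaurin's inequality, all pairs agree with conditional probability at most $(1-\bar\gamma)^J$. So coverage fails with probability at most $\alpha$.

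\emph{Sharpness.} On $\cP$ all pairs agree, so it suffices to show that $J\to\infty$ in probability. Each of the first $\lfloor n/2\rfloor$ units is the first treated unit at its covariate value with conditional probability at least $1/4$. With probability tending to one, treated units therefore occupy at least $n/10$ values. Until $n/20$ of those values have been matched, each later unit creates a new match with conditional probability at least $n/(40M)$. Since $n^2/M\to\infty$, the claim follows. \qed

\end{document}
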